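\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}

\begin{document}

\title{\Large \bf Ordered Tabulated Resolution:\\
A Meaning for the Cut in Looping Prolog Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tabling removes infinite loops from Prolog, but it disturbs the order of
answers, on which the cut depends. Some tabling methods keep Prolog's order
when Prolog terminates. Over a looping subgoal, however, the methods we know
of either forbid the cut or commit to an answer chosen by the scheduler.

In this paper, we give a three-valued semantics, independent of scheduling, to
all programs made of definite clauses and cuts, and we present a procedure for
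it called OT-resolution. There are three main results. (1) The semantics keeps
the answers that Prolog finds, in Prolog's order. It agrees with SLD-resolution
on cut-free programs, and with the well-founded semantics when cuts encode
ground negation. (2) For a cut over a cut-free program fragment with finitely
many answers, the chosen answer is forced, up to ties, by clause order and
invariance under unfolding. Ties are broken by a fixed order on terms.
(3) Suppose that tabled evaluation of the program with its cuts ignored is
finite, of size $n$. Then OT-resolution takes $O(n\log n)$ unification, table
and pointer operations, and leaves nothing undefined, if no recursion passes
through the goals in front of a cut. With such recursion it takes
$O(n^2\log n)$ operations.
\end{abstract}

\section{Introduction}

Tabling makes Prolog terminate on programs with the bounded-term-size property
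\cite{TS86,CW96}. Shen, Yuan, You and Zhou \cite{SYYZ01} asked for more: a
tabulated Prolog that breaks loops and still behaves like Prolog, cuts
included. Their TP-resolution executes a cut after a tabled subgoal by
committing to the first answer in the table. This leaves a basic question open.
{\em Which answer of a looping subgoal is the first?} Prolog cannot tell us,
since it may never produce one. The order in which answers enter a table cannot
tell us either, since it reflects the way loops are scheduled. As we shall see,
a single unfolding step changes it.

Earlier work falls into two groups. The first concerns pruning in tabling
engines. Guo and Gupta \cite{GG02} and Zhou, Sato and Shen \cite{ZSS08}
execute cuts within their own evaluation strategies. Castro and Warren
\cite{CW03} study a {\em once} operator, which asks for some answer. Just
enough tabling \cite{SS04} and swapping evaluation \cite{CCW10} come closest to
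our aim, as they can keep Prolog's order of clause resolution whenever
SLD-resolution finishes. The second group gives exact semantics to Prolog with
cut \cite{DM88,Sp00,An03,KK14}. These semantics are faithful to divergence, so
a left-recursive subgoal hides its answers just as it does in Prolog.

Our objective is to define the cut on looping programs without reference to an
engine, and to compute it at nearly the cost of ordinary tabling. We call the
resulting procedure {\em OT-resolution} (OT for Ordered Tables).

The main idea is as follows. The success leaves of an SLD-tree are ordered from
left to right even when the tree is infinite. An answer need not have a
left-most leaf, but its leaves always have an infimum, which may be an infinite
branch. We order answers by these infima. A cut commits to a least answer, and
cuts that depend on one another are resolved by a fixpoint construction like
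that of the well-founded semantics. The infima can be exponentially long or
infinite, so we sort them without writing them down.

Several ingredients are borrowed. Lexicographic orders on derivations, and the
possible absence of a least derivation, are known from regular expression
matching \cite{FC04} and ordered context-free grammars \cite{vdM23}. Our
fixpoint follows the pattern of \cite{VG93,DMT00}, and stratification of cuts
appears in \cite{KK14}. The demand-driven part of our procedure follows the idea
of \cite{SS04,CCW10}. Our sorting algorithm uses partition refinement
\cite{PT87}. Becker et al.\ \cite{BCC23} used ordered partition refinement to
treat the infimum strings of a finite automaton in near-linear time. We extend
that approach to derivations that branch, where one must also discover which
infima are attained.

The paper is organized as follows. Section 2 shows the difficulties on small
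programs. Section 3 defines the semantics and OT-resolution. Section 4 proves
correctness and the complexity bounds, compares the semantics with Prolog and
with the well-founded semantics, and shows in what sense the order is forced.

We use the standard terminology of logic programming and the left-most
computation rule. A {\em program} is a finite list of clauses whose bodies
consist of atoms and cuts (!). Function symbols are allowed. There are no other
built-ins, and $fail$ is a predicate without clauses. Answers are taken up to
variable renaming, and repeated answers are ignored. In complexity bounds, a
{\em step} is a unification, the retrieval of the next matching clause, a table
lookup, a comparison of two answers, or an operation on a pointer or counter.

\section{An Illustrative Example}

The following program is the running example of \cite{SYYZ01}.
\begin{tabbing}
\hspace{.2in} $P_1$: \= $reach(X,Y) \leftarrow reach(X,Z),edge(Z,Y).$ \`$r_1$\\
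\> $reach(X,X).$ \`$r_2$\\
\> $reach(X,d).$ \`$r_3$\\
\> $edge(a,b).$ \`$e_1$\\
\> $edge(d,e).$ \`$e_2$
\end{tabbing}
Prolog loops on $\leftarrow reach(a,X)$. TP-resolution returns $a,b,d,e$, so it
answers $\leftarrow reach(a,X),!$ with $X=a$. The SLD-tree, however, has exactly
four success leaves. From left to right they are
\[
r_1r_2e_1\ (X=b),\qquad r_1r_3e_2\ (X=e),\qquad r_2\ (X=a),\qquad r_3\ (X=d).
\]
Unfold the subgoal once. The first of the three alternatives obtained is
$reach(a,Z),edge(Z,X)$, whose answers are $b$ and $e$. A method that tries
alternatives in order can no longer commit to $a$. OT-resolution commits to $b$
both before and after unfolding.

A left-most leaf need not exist. Consider
\begin{tabbing}
\hspace{.2in} $P_2$: \= $p(X) \leftarrow p(Y),s(Y,X).\qquad p(0).\qquad
s(0,1).\qquad s(1,0).$
\end{tabbing}
The leaves for $\leftarrow p(X)$ carry the answers $\ldots,1,0,1,0$, without a
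beginning. Moreover, whichever order a table gives to $0$ and $1$, running the
clauses against that table yields the opposite order. We therefore allow
{\em ties}: the table of $p(X)$ will consist of the single block $\{0,1\}$.

Finally, the clauses $q\leftarrow q,!,fail$ and $q\leftarrow$ say that $q$
succeeds exactly when it fails. For such programs we need a third truth value.

\section{OT-Resolution}

We first describe Prolog's control in terms of four kinds of calls. We then
define ordered tables and the meaning of cuts, and give two algorithms that
compute them.

\subsection{Calls}

A {\em rule} is an expression $t\leftarrow G$, taken up to renaming, where $G$
is a list of atoms and cuts and $t$ is a term that records the answer. Atoms
and rules may themselves serve as terms. A {\em call} is a finite list of
rules. For an atom $A$, the call $[A]$ lists, in program order, the rules
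$A\theta\leftarrow G\theta$ for the clauses $H\leftarrow G$ such that $A$ and
$H$ have an mgu $\theta$. A top goal $\leftarrow G$ with variables $\vec Y$ is
the call $c_0=(\vec Y\leftarrow G)$.

\begin{definition}\label{calls}
{\em
A call $c=(r_1,\ldots,r_m)$ is of exactly one of the following kinds.
\begin{enumerate}
\item
A {\em fact} $(t\leftarrow)$.
\item
A {\em sequence} $(t\leftarrow A,G)$, with $A$ an atom and $G$ cut-free. Its
{\em first part} is $d=[A]$. For an instance $b=A\theta$, where $\theta$ maps
the variables of $A$ to terms over fresh variables, put
$c_b=(t\theta\leftarrow G\theta)$.
\item
A {\em conditional}, in which $r_1$ is $t\leftarrow G,!,G'$ with $G$ cut-free.
Its {\em guard} is the call $d=((t\leftarrow G')\leftarrow G)$. Its
{\em outcomes} are the instances $b$ of the rule $t\leftarrow G'$ and the symbol
$\bot$. Put $c_b=(b)$ and $c_\bot=(r_2,\ldots,r_m)$.
\item
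A {\em choice}, in all other cases. Let $r_1,\ldots,r_j$ be the longest
cut-free prefix of $c$. The {\em alternatives} $c^1,c^2,\ldots$ are
$(r_1),\ldots,(r_j)$, followed by $(r_{j+1},\ldots,r_m)$ if $j<m$. The empty
call has no alternatives.
\end{enumerate}
}
\end{definition}

In these terms, the usual stream description of Prolog \cite{DM88} reads as
follows. A fact outputs $t$ and ends. A choice runs its alternatives in turn.
A sequence runs $d$, and on each output $b$ it runs $c_b$ to the end before
resuming $d$. A conditional runs $d$ up to its first output $b$, abandons it,
and runs $c_b$; if $d$ ends without output, it runs $c_\bot$. The outputs of
$c^i$, $c_b$ and $c_\bot$ are the outputs of $c$. We call this {\em Prolog's
run} of $c$.

\subsection{Ordered Tables and the Meaning of Cuts}

Fix once and for all distinct positive integers $\#b$ for the terms $b$ (up to
renaming), and put $\#\bot=0$. Only their order will matter. A {\em decision} is
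a pair $(c,o)$ of a conditional and one of its outcomes. Let $U$ be the set of
all decisions. We record a derivation as a word of natural numbers.

\begin{definition}\label{words}
{\em
An {\em item} is a pair $(c,a)$ of a call and a term. For $X\subseteq U$,
consider the {\em productions}
\[
\begin{array}{ll}
(c,t)\rightarrow 0 & \mbox{for a fact $c=(t\leftarrow)$,}\\
(c,a)\rightarrow i\;(c^i,a) & \mbox{for a choice,}\\
(c,a)\rightarrow 0\;(d,b)\;(c_b,a) & \mbox{for a sequence,}\\
(c,a)\rightarrow \#o\;(c_o,a) & \mbox{for a conditional with $(c,o)\in X$.}
\end{array}
\]
A production has a {\em head}, a {\em letter}, and at most two {\em children}.
The sets $V_X(c,a)$ of {\em $X$-words} are the least sets of words closed under
these productions, with one proviso: the last production applies to an outcome
$o\neq\bot$ only if $V_X(d,o)\neq\emptyset$, where $d$ is the guard. We call $a$
an {\em $X$-answer} of $c$ if $V_X(c,a)\neq\emptyset$.
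}
\end{definition}

Thus a guard must be proved, but its proof is not part of the word, since a cut
forgets the alternatives of its guard. Clearly $V_X(c,a)$ grows with $X$. A
{\em word of $c$} is a member of some $V_U(c,a)$.

Order finite and infinite words lexicographically. A nonempty set $V$ of finite
words has an infimum, which can be built letter by letter: given the part $u$
built so far, stop if $u\in V$, and otherwise append the least letter for which
the result is a prefix of a member of $V$. We put $\inf\emptyset=\infty$, above
all words, and $uv=u$ when $u$ is infinite. A {\em key of $c$} is the infimum
of a nonempty set of words of $c$.

\begin{lemma}\label{keys}
\mbox{}
\begin{enumerate}
\item[(1)] If $w\in V_U(c,a)$ is a prefix of $w'\in V_U(c,a')$, then $w=w'$ and
$a=a'$.
\item[(2)] Two distinct keys of $c$ differ at a position that they both have.
Hence their order is preserved when arbitrary words are appended to them.
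\item[(3)] If $V$ is a nonempty set of words of one call and $V'$ is a nonempty
set of finite words, then $\inf(VV')=(\inf V)(\inf V')$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.}
(1) Use induction on the length of $w$. Facts are trivial. For a choice or a
conditional, the first letter determines the call of the child. For a sequence,
write $w=0uv$ and $w'=0u'v'$. One of $u,u'$ is a prefix of the other. By
induction they are equal and have the same answer $b$. Now apply the induction
hypothesis to the words $v,v'$ of $c_b$.

(2) A finite key is a word of $c$, and every finite prefix of a key is a prefix
of a word of $c$. By (1), no key is a proper prefix of another.

(3) A proper prefix of $\inf V$ has no prefix in $V$. So the construction for
$VV'$ follows that for $V$ as long as the latter continues. If the latter stops
at $u\in V$, then by (1) the members of $VV'$ that begin with $u$ are exactly
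those of $uV'$. $\Box$

\begin{definition}\label{table}
{\em
Put $k_X(c,a)=\inf V_X(c,a)$. The {\em ordered table} $T_X(c)$ consists of the
$X$-answers of $c$, grouped into {\em blocks} of equal key and ordered by key.
A block is {\em closed} if its key is finite and {\em open} otherwise.
}
\end{definition}

By Lemma \ref{keys}(1), a closed block of $T_X(c)$ has just one answer.

\begin{definition}\label{sem}
{\em
For a conditional $c$ with guard $d$, define the {\em ranks}
\[
\rho_X(c,b)=(k_X(d,b),\#b),\qquad \rho_X(c,\bot)=(\infty,0),
\]
and compare them lexicographically. For $X,Y\subseteq U$ put
\[
\Phi(X,Y)=\{(c,o)\in U:\ \rho_X(c,o)<\rho_Y(c,o')\mbox{ for all outcomes }
o'\neq o\}.
\]
Order pairs of sets by $(X,Y)\sqsubseteq(X',Y')$ if $X\subseteq X'$ and
$Y\supseteq Y'$. Let $(S,L)$ be the $\sqsubseteq$-least fixpoint of
\[
(X,Y)\mapsto(\Phi(X,Y),\Phi(Y,X)).
\]
A term $a$ is {\em true} for a call $c$ if it is an $S$-answer of $c$,
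{\em false} if it is not an $L$-answer, and {\em undefined} otherwise.
}
\end{definition}

Since $\Phi$ increases with its first argument and decreases with its second,
the fixpoint exists and is reached by iteration from $(\emptyset,U)$,
transfinitely if necessary. Every stage satisfies $X\subseteq Y$, so
$S\subseteq L$. The decisions in $S$ are sure and those in $L$ are possible. An
outcome is sure when its sure derivations precede the possible derivations of
every rival. Note that $\bot$ ranks after the answers of the guard and before
all other outcomes.

\begin{example}
{\em
For the clauses $q\leftarrow q,!,fail$ and $q\leftarrow$, both outcomes remain
possible and neither becomes sure, so $q$ is undefined. The same happens to the
answers of program $P_4$ in \cite{SYYZ01}, where the clause
$p(X,Y)\leftarrow p(X,Y),!$ precedes all facts for $p$. Those facts may be used
only if $p(X,Y)$ has no answer.
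}
\end{example}

\begin{definition}\label{size}
{\em
The {\em successors} of a choice are its alternatives. Those of a sequence or
conditional are $d$, the calls $c_b$ for the $U$-answers $b$ of $d$, and, for a
conditional, $c_\bot$. We count one {\em link} for each entry of these lists.
Let $R(c)$ be the set of calls reachable from $c$, including $c$. The
{\em size} of a set of calls is the total number of its calls, their links, and
their productions that yield a $U$-word. The top goal is {\em stratified} if no
conditional in $R(c_0)$ is reachable from its own guard.
}
\end{definition}

The top goal is stratified, for instance, if no predicate that occurs before a
cut in a clause depends on the head predicate of that clause. Guards may then
contain arbitrary loops and further cuts. Observe that $V_X(c,a)$ depends only
on the decisions in $R(c)$. Hence the part of $\Phi(X,Y)$ at a conditional with
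guard $d$ depends only on the decisions in $R(d)$.

\begin{remark}
{\em
For $X=U$ the cuts exclude nothing. So $R(c_0)$ is a regrouping of the
OLDT-forest of the program with its cuts deleted and all predicates tabled, and
the usual worklist builds it in a number of steps linear in its size $n$. (A
list of several rules is stored as an atom and a clause position. Keeping equal
lists of different origin apart affects nothing below.) Suppose that the forest
has $F$ nodes, and that the clause bodies and the top goal contain $\ell\geq 1$
atoms and cuts in all. Each call, link or production is determined by a node of
the forest together with a position in its clause or a skipped clause containing
a cut. Thus $n=O(\ell F)$. In particular, $n=O(F)$ when only the facts of the
program vary.
}
\end{remark}

\subsection{Sorting the Answers of a Loop}

Let $K$ be a finite set of calls of finite size, and let two sets of decisions
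$X$ and $Y$ be given. To evaluate $\Phi$ we must compare $X$-keys with
$Y$-keys. We therefore sort two copies of the items together. The $X$-copy
consists of the items and productions that yield an $X$-word, and similarly for
$Y$. Both copies are found in linear time by Horn clause propagation. Write
$k(x)$ for the key of an item $x$ in its copy. Successors outside $K$ are
assumed to be sorted already.

The items of each call are kept in an ordered partition into blocks. A
production is {\em live} until it is discarded, and it belongs to the block of
its head. Each block has a position $j$. The $j$-th children of its live
productions are its {\em current children}. Changes to the partition are
reported through a first-in-first-out queue to a second partition $Q$, which is
therefore always an earlier state of the first. Outside $K$, the partition $Q$
is the final one, with its closed blocks marked.

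\begin{definition}[Algorithm 1]\label{alg1}
{\em
We use two procedures.
\begin{itemize}
\item
$split(B,P,P')$, where $P$ (lower) and $P'$ (upper) are nonempty and partition
the live productions of $B$. Let $B_1$ be the set of heads of $P$ and let
$B_2=B\setminus B_1$. Discard the productions of $P'$ whose heads are in $B_1$.
If $B_2\neq\emptyset$, replace $B$ by $B_1,B_2$ in this order, both with the
position of $B$. In that case queue a report that lists the smaller of the two
and says which one it is.
\item
$advance(B)$. Increase the position $j$ of $B$ by one. If its productions have
fewer than $j$ children, mark $B$ closed and queue a report of this. Otherwise
sort its live productions by the $Q$-block of their $j$-th child, and split off
the resulting groups one at a time, lowest first. Then call $advance$ on each
resulting block whose current children lie in a block marked closed in $Q$.
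\end{itemize}
The algorithm performs the following steps.
\begin{enumerate}
\item
(Initialization) Give each call of $K$ that has items a single block, at
position $0$, and copy these blocks to $Q$. Then, for each call, sort the
productions by letter, split off the groups lowest first, and $advance$ every
resulting block.
\item
(Refinement) While the queue is nonempty, remove its oldest report and apply it
to $Q$.
\begin{itemize}
\item
Case 1: it reports a split and lists $D$. Gather the live productions whose
current child is in $D$. Split each block that has both gathered and other live
productions. The gathered ones are the lower part if and only if $D$ was.
\item
Case 2: it reports that $D$ is closed. Collect the blocks whose current
children lie in $D$, and $advance$ each of them.
\end{itemize}
\item
(Completion) Declare open all blocks that have not been closed.
\end{enumerate}
}
\end{definition}

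\subsection{The Resolution Procedure}

OT-resolution works on demand, and it uses Algorithm 1 only when a call has to
wait for itself.

\begin{definition}[Algorithm 2]\label{alg2}
{\em
Each call has a list of stored blocks, a completion flag, and a routine that can
be suspended. When the routine {\em emits} a block, the answers already stored
for the call are removed from it, and the rest is stored if it is nonempty. When
the routine ends, the call is complete. The routines are as follows.
\begin{itemize}
\item
Fact $(t\leftarrow)$: emit the closed block $\{t\}$.
\item
Choice: emit the blocks of $c^1$, then those of $c^2$, and so on.
\item
Sequence: take the blocks $D$ of $d$ in turn. If $D=\{b\}$ is closed, emit the
blocks of $c_b$. If $D$ is open, read all blocks of all $c_b$ with $b\in D$, and
emit their union as one open block.
\item
Conditional: read the first block of $d$. Let $o$ be its member with the least
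number, or $\bot$ if $d$ has no block. Emit the blocks of $c_o$.
\end{itemize}
Blocks are read one at a time by requests $get(c,i)$, where at least $i-1$
blocks of $c$ are stored. The algorithm issues $get(c_0,1),get(c_0,2),\ldots$
until no block remains. A call is {\em active} while its routine is serving a
request.
\begin{itemize}
\item
Case 1: block $i$ of $c$ is stored, or $c$ is complete. Return that block, or
report that there is none.
\item
Case 2: otherwise, if $c$ is not active, run its routine until it stores a block
or ends, and reply as in Case 1.
\item
Case 3: otherwise, call $solve(c)$. If $S$ and $L$ agree on $R(c)$, store the
whole table of every call in $R(c)$ and mark it complete. The active calls in
$R(c)$ form a top segment of the stack of requests. Abandon their routines and
answer the oldest of these requests from its table. If $S$ and $L$ do not agree
on $R(c)$, call $solve(c_0)$, return $T_S(c_0)$ and $T_L(c_0)$, and stop.
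\end{itemize}
The procedure $solve(c)$ builds the part of $R(c)$ that has not been solved
before, and treats its strongly connected components $K$ bottom-up. On $K$ it
starts from $(X,Y)=(\emptyset,U)$, with the final values $(S,L)$ in place below
$K$. It repeatedly runs Algorithm 1 and replaces $(X,Y)$ on $K$ by
$(\Phi(X,Y),\Phi(Y,X))$, until nothing changes.
}
\end{definition}

\section{Characteristics of OT-Resolution}

We first prove that the algorithms compute the semantics of Definition
\ref{sem} within the stated bounds. We then justify that semantics.

\subsection{Correctness and Complexity}

\begin{theorem}\label{main}
Let $c_0$ be a top goal for any program.
\begin{enumerate}
\item[(1)] The blocks that Algorithm 2 stores for $c_0$ are the first blocks of
both $T_S(c_0)$ and $T_L(c_0)$. If it halts, it has computed both tables.
\item[(2)] If $R(c_0)$ has finite size $n$, it halts in $O(n^2\log n)$ steps.
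\item[(3)] If moreover $c_0$ is stratified, it halts in $O(n\log n)$ steps. In
this case $S$ and $L$ agree on $R(c_0)$, every conditional there has exactly one
outcome in $S$, and no answer is undefined.
\end{enumerate}
\end{theorem}

The proof needs two lemmas.

\begin{lemma}\label{sort}
Algorithm 1 groups the items of each call by key, orders the groups by key, and
closes exactly the groups with a finite key. It takes $O(m\log(m+1))$ steps,
where $m$ is the size of $K$.
\end{lemma}

\noindent{\bf Proof.}
Give the production $x\rightarrow l\,y_1\ldots y_r$ the key
$l\,k(y_1)\ldots k(y_r)$. By Lemma \ref{keys}(3), this is the infimum of the
words it yields. Since $x$ has finitely many productions, $k(x)$ is the least of
their keys. We show that the following always hold.
\begin{enumerate}
\item[(a)] Every item $x$ has a live production with key $k(x)$.
\item[(b)] If $B$ precedes $B'$, every live production of $B$ has a smaller key
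than every live production of $B'$.
\item[(c)] The items of a closed block have the same finite key.
\end{enumerate}
In addition, the following holds after initialization and after each report has
been handled.
\begin{enumerate}
\item[(d)] In a block at position $j$, the live productions have the same
letter. For each $i<j$, their $i$-th children lie in one closed block of $Q$. If
the block is not closed, its current children lie in one block of $Q$, which is
not closed.
\end{enumerate}

By (a) and (b), items in earlier blocks have smaller keys. Since $Q$ is an
earlier state, this fact and (c) also hold for $Q$.

The children that $advance$ compares belong to one call. For $j=1$ this is
because the letters agree. For $j=2$ the first children have the same finite
key, hence the same answer $b$ by Lemma \ref{keys}(1), so the second children
belong to $c_b$.

Now consider any call of $split$, with $p\in P$ and $p'\in P'$. Either $p$ has
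the smaller letter, or their keys begin with $u\,k(y)$ and $u\,k(y')$, where $u$
is finite and $y$ precedes $y'$ in $Q$. By Lemma \ref{keys}(2), $p$ has the
smaller key in both cases. This preserves (b). It also preserves (a), since a
production is discarded only when its head has one with a smaller key. When a
block is closed, its live productions have the same letter and corresponding
children have equal finite keys, which gives (c). A closed block is never split.
Finally, $advance$ and the two cases of refinement restore (d) by construction.

When the queue is empty, $Q$ equals the current partition. We claim that for
every $h$, the keys of the items in any unclosed block have length at least $h$
and agree in their first $h$ letters. This is trivial for $h=0$, and it is
assumed for blocks outside $K$. Suppose it holds for $h$, and take an unclosed
block in $K$. By (d), the keys of its live productions begin with $u\,k(y)$,
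where $u$ is one nonempty finite word and the items $y$ lie in one unclosed
block. So they have $h+1$ letters in common, and by (a) so do the keys of the
items. Hence the items of an unclosed block have the same infinite key. With (b)
and (c), this proves correctness.

We turn to the cost. Keep doubly linked lists, with counts, of the items and
live productions of each block and of the live productions of each item. In
every split, one part $G$ of the productions is at hand: the gathered
productions or the lowest group. If $G$ is lower, then $B_1$ is the set of heads
of $G$. If $G$ is upper, then $B_2$ consists of the heads all of whose live
productions are in $G$, and the counts identify them. In either case we move at
most $|G|$ items to a new block, and the smaller side has at most $|G|$ items.
So a split costs $O(|G|)$ plus the number of productions discarded. With each
block of $Q$ we store the number of items of the same call that precede it. Then
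two blocks are compared in one step, and a report is applied in time
proportional to its length.

There are $O(m)$ items and productions. An item is listed in a split report
only when its block has at least halved, and it is closed at most once. Each
such event requires one scan of the productions that have the item as a child.
Each production is sorted at most three times and discarded at most once. The
total is $O(m\log(m+1))$. $\Box$

\medskip
Call a list of blocks $D_1,\ldots,D_m$ {\em settled} for $c$ if there are keys
$u_1<\cdots<u_m$ such that, both for $X=S$ and for $X=L$:
\begin{itemize}
\item
$k_X(c,a)=u_i$ for all $a\in D_i$, and $D_i$ is closed exactly when $u_i$ is
finite;
\item
if $m>0$, the set of $X$-words of $c$ whose answers lie in no $D_i$ has an
infimum greater than $u_m$.
\end{itemize}
A settled list is an initial part of both $T_S(c)$ and $T_L(c)$, and its own
initial parts are settled.

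\begin{lemma}\label{settled}
Throughout Algorithm 2, the list stored for any call is settled. If the call is
complete, the list contains all its $L$-answers.
\end{lemma}

\noindent{\bf Proof.}
We use induction on the execution. First consider $solve(c)$, which returns only
if $R(c)$ is finite in size. On a component $K$, the operator $\Phi$ depends
only on $K$ and the components below it. The least fixpoint of such a monotone
system can be computed one component at a time. So by Lemma \ref{sort}, $solve$
computes $(S,L)$ and the tables on $R(c)$. If $S$ and $L$ agree there, these
tables are settled, and they extend the lists stored earlier.

Now consider the routines, and let $X$ be $S$ or $L$. With each nonempty
emitted block $E$ we associate a {\em value}, independent of $X$, and a set of
$X$-words of $c$ with answers in $E$, which it {\em covers}. We check four
properties:
\begin{enumerate}
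\item[(i)] for each $a\in E$, the covered words with answer $a$ have the value
as their infimum, and the value is finite exactly when $E$ is closed;
\item[(ii)] successive values increase strictly;
\item[(iii)] the words not yet covered have an infimum greater than the last
value;
\item[(iv)] when the routine ends, all words are covered.
\end{enumerate}
These imply the claim, because the key of an answer is then the value of the
first emitted block that contains it.

For a fact, the value is $0$. For a choice, a block of $c^i$ with key $u$ has
value $iu$, and it covers the words with answers in that block that begin with
$i$. The four properties follow directly from the induction hypothesis.

For a sequence, let $D$ be the current block of $d$, with key $u$. An emitted
block $E$ covers the words $0vv'$ with answers in $E$ such that $v$ has its
answer in $D$. If $D=\{b\}$ is closed and $E$ is a block of $c_b$ with key $u'$,
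the value is $0uu'$. If $D$ is open, the value is $0u$. Property (i) follows
from Lemma \ref{keys}(3), and (ii) from Lemma \ref{keys}(2). An uncovered word
$0vv'$ is of one of two types. Either the answer of $v$ is outside the blocks of
$d$ read so far, or $D=\{b\}$ is closed, $v$ has answer $b$, and the answer of
$v'$ is outside the blocks of $c_b$ read so far. By the induction hypothesis, the
words $v$ of the first type have an infimum greater than $u$, and the words $v'$
of the second type have an infimum greater than $u'$. Lemma \ref{keys} now gives
(iii). When the routine ends, neither type remains, which is (iv).

For a conditional, the induction hypothesis for the guard shows that the chosen
outcome $o$ satisfies $\rho_X(c,o)<\rho_Y(c,o')$ for all $o'\neq o$ and all
$X,Y\in\{S,L\}$. Since $S=\Phi(S,L)$ and $L=\Phi(L,S)$, the only decision for $c$
in either set is $(c,o)$. If $o\neq\bot$, it is an $S$-answer of the guard. So
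the $X$-words of $c$ are those of $c_o$ preceded by $\#o$, and we argue as for a
choice. $\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}
Part (1) follows from Lemma \ref{settled} and the correctness of $solve$ shown
in its proof.

For (2), each routine reads each block at most once per link. Every answer it
reads corresponds to one of its links or productions. Each routine is abandoned
at most once. So the work outside $solve$ is $O(n)$. Each call is built and
solved at most once. Let $K$ be a component of size $m$. Once its items are
sorted, $\Phi$ is evaluated on $K$ in $O(m)$ steps by finding the two least ranks
in each copy for each conditional. Outcomes without a link can be ignored, since
they rank after $\bot$ and yield no words. Every round but the last adds a
decision to $X$ or removes one from $Y$, so there are $O(m)$ rounds. By Lemma
\ref{sort}, $K$ costs $O(m^2\log n)$ steps. Summing over the components gives
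(2).

For (3), the guards of the conditionals in $K$ lie in lower components. By
induction, $S$ and $L$ agree there. Each guard has finitely many answers, so each
conditional has a unique outcome of least rank. The first round sets both $X$
and $Y$ to these decisions, and the second changes nothing. Thus $K$ costs
$O(m\log n)$ steps. $\Box$

\medskip
The theorem also applies to parsing. An ordered context-free grammar selects the
parse tree whose left-most derivation is lexicographically least. Van der Merwe
\cite{vdM23} finds it in time $O(m^4)$ for an input of length $m$.

\begin{corollary}
For a fixed ordered context-free grammar, possibly cyclic, one can decide in
$O(m^3\log m)$ steps whether a string of length $m$ has a least parse tree, and
find it if so.
\end{corollary}

\noindent{\bf Proof.}
Shorten all right-hand sides to length at most two by adding nonterminals with
one rule each. This preserves the order of parse trees. Write the grammar as a
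program with clauses such as $a(I,K)\leftarrow b(I,J),c(J,K)$, with facts for the
input positions. Take $c_0=(()\leftarrow s(0,K),end(K))$, with the fact
$end(m)$. Each call mentions at most two positions and each production at most
three, so $n=O(m^3)$. Run $solve(c_0)$. A least tree exists if and only if $c_0$
has a closed block, and the live productions then give that tree in shared form.
$\Box$

\subsection{Agreement with Prolog and with the Well-Founded Semantics}

The next theorem needs neither finiteness nor stratification. Its last sentence
shows that cuts keep their pruning effect for as long as Prolog makes progress.

\begin{theorem}\label{prolog}
Let $a_1,\ldots,a_m$ be the first $m$ distinct outputs of Prolog's run of $c_0$.
Then they are true, and $\{a_1\},\ldots,\{a_m\}$ are the first blocks of
$T_S(c_0)$ and $T_L(c_0)$. If the run ends without a further distinct output,
all other answers are false. Algorithm 2 obtains these results without calling
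$solve$, and it starts a routine only for calls that this part of Prolog's run
enters, once for each.
\end{theorem}

\noindent{\bf Proof.}
Let $\tau(c,i)$ be the number of times Prolog's run of $c$ enters a call,
counting $c$ itself, until it outputs its $i$-th distinct answer or ends. Put
$\tau(c,i)=\infty$ if it does neither.

Suppose that Case 3 has not occurred, and that every stored list consists of
Prolog's first distinct outputs as closed blocks. Let $get(c,i)$ be a request
whose $\tau$ is finite and smaller than that of every pending request. We show by
induction on $\tau(c,i)$ that it returns Prolog's result and preserves these
assumptions.

If $c$ is active on a request $get(c,i')$, then $\tau(c,i)<\tau(c,i')$ forces
$i<i'$, so Case 1 applies. Hence Case 3 does not. In Case 2, all blocks read are
closed, so the routine follows Prolog's run of $c$ except that it never sees a
repeated output of a successor. Such an output either is passed on as a repeated
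answer, or makes Prolog repeat a finished run of some $c_b$. Neither gives a new
answer. Therefore the routine issues finitely many requests $get(e,j)$. Each
concerns an initial stretch of a run of $e$ that Prolog performs inside the
stretch counted by $\tau(c,i)$. Thus $\tau(e,j)<\tau(c,i)$, and the induction
hypothesis applies.

Apply this to the successive requests for $c_0$, and use Lemma \ref{settled}.
$\Box$

\medskip
Suppose now that the program and the call $c$ are cut-free. There are no
decisions in $R(c)$, so we write $T(c)$ for the table. The {\em SLD-tree} of $c$
has the rules of $c$ as the children of its root. The children of a rule are its
resolvents in program order, and a rule $t\leftarrow$ is a success leaf with
answer $t$. A refutation of $t\leftarrow A,G$ is a refutation of $A$ with some
answer $b$, followed by a refutation of $c_b$. Hence the words of $c$ correspond
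one-to-one to the success leaves. A word lists the clause choices in the order in
which they are made, so the order of words is the left-to-right order of leaves.
In particular, {\em on cut-free programs the true answers are exactly the
SLD-computed answers, and none is undefined.}

Next we consider the cut as if-then-else, with a condition that only succeeds or
fails. Suppose that every guard in $R(c_0)$ has at most one $U$-answer, as is the
case when the goals before each cut are ground when called. Let $\Pi$ be the
ground normal program whose atoms are the items of $R(c_0)$, with one clause
``head $\leftarrow$ children'' for each production that yields a $U$-word. For a
conditional whose guard $d$ has the $U$-answer $b$, add the body literal $(d,b)$
to the clauses for the outcome $b$, and $\neg(d,b)$ to those for $\bot$. This is
the customary reading of $H\leftarrow A,!,B$ and $H\leftarrow C$ as
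$H\leftarrow A,B$ and $H\leftarrow\neg A,C$.

\begin{theorem}\label{wfs}
If every guard in $R(c_0)$ has at most one $U$-answer, then Definition \ref{sem}
gives each item of $R(c_0)$ its truth value in the well-founded model of $\Pi$.
\end{theorem}

\noindent{\bf Proof.}
Let $\Gamma(J)$ be the least model of $\Pi$ when $\neg x$ is read as $x\notin J$.
By \cite{VG93}, the true and the non-false atoms of the well-founded model form
the $\sqsubseteq$-least pair $(I,J)$ with $I=\Gamma(J)$ and $J=\Gamma(I)$.

We work within $R(c_0)$. Let $M(X)$ be the set of items that have an $X$-word.
Let $Z(I,J)$ contain $(c,b)$ when the guard $d$ of $c$ has the $U$-answer $b$ and
$(d,b)\in I$. Let it contain $(c,\bot)$ when $d$ has no $U$-answer $b$ with
$(d,b)\in J$. Since a guard has at most one answer,
\[
\Phi(X,Y)=Z(M(X),M(Y)).
\]
We always have $M(Z(I,J))\subseteq\Gamma(J)$. Equality holds if
$M(Z(I,J))\subseteq I$. Indeed, every guard that has been proved then has its
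decision in $Z(I,J)$, so $M(Z(I,J))$ is closed under the clauses defining
$\Gamma(J)$.

Put $I=M(S)$ and $J=M(L)$. Then $S=Z(I,J)$ and $L=Z(J,I)$, so $I=\Gamma(J)$ and
$J=\Gamma(I)$. Conversely, let $I'=\Gamma(J')$ and $J'=\Gamma(I')$. Then
$M(Z(I',J'))=I'$ and $M(Z(J',I'))=J'$. So $(Z(I',J'),Z(J',I'))$ is a fixpoint of
the operator in Definition \ref{sem}, and it lies above $(S,L)$. As $M$ is
monotone, $(I,J)\sqsubseteq(I',J')$. $\Box$

\medskip
In particular, take a finite ground normal program and replace each $\neg q$ by
an atom $not\_q$ with the clauses $not\_q\leftarrow q,!,fail$ and
$not\_q\leftarrow$. Then $\Pi$ is the relevant part of the original program,
with auxiliary atoms naming its literals and conjunctions. So Prolog's usual
definition of negation acquires exactly the well-founded semantics.

\subsection{Why This Order}

We give two independent reasons why a cut must commit to the first block. In
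this subsection the program and the calls are cut-free, and each call has
finitely many answers.

The first reason is loop checking \cite{BAK91}, which lets Prolog search a finite
part of the SLD-tree. Call a finite subtree containing the root a
{\em truncation}. Let $out(F)$ list the answers of the success leaves in a
truncation $F$ from left to right, without repetitions. Call a list an
{\em arrangement} of $T(c)$ if it is obtained by ordering each block in some way.

\begin{theorem}\label{limit}
There is a truncation $F_0$ such that $out(F)$ is an arrangement of $T(c)$ for
every truncation $F\supseteq F_0$. Conversely, every truncation extends to one
whose output is any given arrangement.
\end{theorem}

\noindent{\bf Proof.}
Choose $h$ so that the keys of different blocks differ within their first $h$
letters. For each answer $a$ choose a word $w_a$. It is the key of $a$ if that
key is finite, and otherwise it shares the first $h$ letters of the key. Let
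$F_0$ contain the corresponding leaves. In any $F\supseteq F_0$, the word of the
left-most leaf with answer $a$ lies between the key of $a$ and $w_a$. So it
equals the key or shares its first $h$ letters. Hence the blocks appear in order.

Conversely, enlarge the given truncation to contain $F_0$. Only open blocks can
have several answers. Let $D$ be such a block, with key $u$. Every word with an
answer in $D$ is greater than $u$, and each answer in $D$ has words sharing
arbitrarily long prefixes with $u$. Go through $D$ in the reverse of the desired
order. For each answer, add a branch to a leaf that lies to the left of all
present leaves with answers in $D$. Each branch adds just one success leaf, so
the blocks can be treated independently. $\Box$

\medskip
The second reason is axiomatic. Let $\sigma$ select one answer from each call
that has one. We say that $\sigma$ {\em respects unfolding} if $\sigma(c)$ is
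unchanged when a rule of $c$ with a nonempty body is replaced, in place, by its
resolvents. It {\em respects clause order} if, whenever a prefix of the list $c$
has an answer, $\sigma(c)$ is an answer of that prefix.

\begin{theorem}\label{forced}
If $\sigma$ respects unfolding and clause order, then $\sigma(c)$ lies in the
first block of $T(c)$. Conversely, for any numbering $\#$, selecting the member
of the first block with the least number respects both.
\end{theorem}

\noindent{\bf Proof.}
By Lemma \ref{keys}(2), an answer $a$ is in the first block if and only if every
success leaf has a leaf with answer $a$ at or to the left of it. Unfolding does
not change the ordered set of success leaves, so it preserves this property. An
answer with this property is also an answer of every prefix of $c$ that has one.
This proves the converse.

If $a$ is not in the first block, some success leaf lies to the left of all
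leaves with answer $a$. Unfold along the branch to that leaf until it becomes a
rule of the list. The prefix ending with this rule has an answer, but it does not
have the answer $a$. So $\sigma(c)\neq a$. $\Box$

\medskip
One might still hope to avoid ties by keeping tables as plain lists, chosen so
that reading a table has the same effect as running the clauses. A {\em list
solution} assigns to each call in $R(c_0)$ a list of all its answers, subject to
two conditions. The list of a choice is the concatenation of the lists of its
alternatives. The list of a sequence is the concatenation of the lists of the
$c_b$, in the order of the list of $d$. In both cases later repetitions are
deleted. The goal $\leftarrow p(X)$ for $P_2$ has no list solution, and in
general existence is hard to decide.

\begin{theorem}\label{np}
There are a fixed function-free, cut-free program and a fixed top goal for which
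it is NP-complete to decide, given additional facts, whether a list solution
exists.
\end{theorem}

\noindent{\bf Proof.}
Take the top goal $\leftarrow cl(C,X_1,X_2,X_3),w(C,Y)$ and the clauses
\begin{tabbing}
\hspace{.2in} \= $v(X,B)\leftarrow v(X,B).\qquad v(X,0).\qquad v(X,1).$\\
\> $w(C,Y)\leftarrow$ \= $cl(C,X_1,X_2,X_3),\ v(X_1,B_1),\ v(X_2,B_2),\ v(X_3,B_3),$\\
\>\> $w(C,Z),\ t(C,B_1,B_2,B_3,Z,Y).$\\
\> $w(C,0).$
\end{tabbing}
The size of $R(c_0)$ is polynomial in the number of facts, so the problem is in
NP.

Given a 3-CNF formula, add $cl(\gamma,x_1,x_2,x_3)$ for each of its clauses
$\gamma$, where $x_i$ is the variable of the $i$-th literal. For all bits
$b_1,b_2,b_3,z$ add $t(\gamma,b_1,b_2,b_3,z,y)$. Here $y=z$ if some $b_i$ makes
the $i$-th literal true, and $y=1-z$ otherwise.

Every cycle of calls passes through some $[v(x,B)]$ or $[w(\gamma,Y)]$, so their
lists determine all others. Each of these calls has two answers. Either order
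satisfies the condition for $[v(x,B)]$, and we read its first answer as the truth
value of $x$. In the condition for $[w(\gamma,Y)]$, the first triple
$(b_1,b_2,b_3)$ to be tried consists of these truth values, and it already
produces both answers. It reproduces the list of $[w(\gamma,Y)]$ if $\gamma$ is
satisfied, and reverses the list otherwise. So a list solution exists if and only
if the formula is satisfiable. $\Box$

\section{Conclusions and Further Work}

The semantics and the procedure presented here have the following properties.
\begin{enumerate}
\item
The cut has a meaning on every program of definite clauses and cuts. It depends
only on the program and on a fixed order for breaking ties.
\item
This meaning extends Prolog's answers and their order, SLD-resolution on
cut-free programs, and the well-founded semantics of ground negation. For a
cut-free guard over a cut-free program, with finitely many answers, it is forced
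up to ties.
\item
When tabled evaluation without the cuts is finite, stratified cuts add only a
logarithmic factor to its size. Recursion through cuts costs at most a further
linear factor, as in the alternating fixpoint for negation.
\end{enumerate}

There are also limitations. OT-resolution suspends routines, so it is not linear
in the single-stack sense of \cite{SYYZ01}, and it has not been implemented.
When it meets a loop, it explores everything reachable from the looping call with
cuts ignored, and it halts only if that part is finite. If a decision there is
left open, the same is required of the top goal. A guard with infinitely many
answers may have no first block, as with $nat(s(X))\leftarrow nat(X)$ followed by
$nat(0)$; its conditional then has no answer. Finally, as in the well-founded
semantics, an answer can be undefined although every possible outcome of a cut
would yield it. It remains open whether the logarithmic factor can be removed,
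and how much of a loop must be explored before its first block is known.

\end{document}
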